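# Fast Learning of Non-Degenerate Graphical Models Requires exp(Ω(1/ε)) Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A discrete graphical model is $\epsilon$-non-degenerate if adjacent nodes have conditional mutual information above $\epsilon$ given any set of other nodes. Greedy algorithms learn its graph in time quadratic in the number of nodes $p$, using $|\mathcal X|^{O(\log|\mathcal X|/\epsilon)}\log p$ samples over an alphabet $\mathcal X$. For fixed alphabet and maximum degree $\Delta$, exhaustive search needs only $\mathrm{poly}(1/\epsilon)\log p$ samples, but takes time $p^{\Delta+O(1)}$. This paper asks whether one algorithm can have both advantages.**

**The answer is no if the planted XOR problem is as hard as it appears. For every $\Delta\ge3$ and every large enough constant alphabet, an algorithm whose run-time exponent is below $\Delta/2$ then needs $|\mathcal X|^{\Omega(\log|\mathcal X|/(\Delta^2\epsilon))}$ samples. For statistical query algorithms we prove the corresponding bound unconditionally. At fixed degree, the exponent in the greedy guarantee therefore has the right order in both $\epsilon$ and $|\mathcal X|$.**

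## I. Introduction

The graph of a Markov random field with maximum degree $\Delta$ can be learned by trying every candidate neighborhood. In general little better is expected, because a parity interaction is invisible until all its variables are examined together [2]. A natural way to exclude parities is to require that each neighbor of a node be informative about it, whatever else has been observed. Ray, Sanghavi and Shakkottai [1] showed that under this non-degeneracy condition three greedy algorithms recover the graph, with no restriction on girth or on the order of the interactions.

### A. Main Contributions

A greedy algorithm may condition on about $\log|\mathcal X|/\epsilon$ nodes, even when the true neighborhood is small. This is why the sample bounds in [1] are exponential in $1/\epsilon$. The cost looks like a defect of the method, and for Ising models a similar cost in [3] was later removed [4], [5]. We ask whether it can be removed for the models of [1] without returning to exhaustive search.

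**Example:** Fix $\Delta=6$ and a large constant alphabet. Search succeeds with $O(\epsilon^{-4}\log p)$ samples and about $p^8$ entropy evaluations. Greedy succeeds with $e^{O(1/\epsilon)}\log p$ samples and about $p^2/\epsilon$ evaluations. We show that if planted 6-XOR requires essentially cubic time, then no algorithm with run-time $e^{\mathrm{poly}(1/\epsilon)}p^{2.9}$ succeeds with $e^{o(1/\epsilon)}\,\mathrm{polylog}\,p$ samples.

Our contributions are the following.

- We construct hard models in which *every* node has degree at most $\Delta$ and *every* edge is non-degenerate under *every* conditioning set (Lemmas 1 and 4).
- We show that learning them from fewer than $|\mathcal X|^{c\log|\mathcal X|/(\Delta^2\epsilon)}$ samples, for an absolute constant $c>0$, is as hard as planted $\Delta$-XOR (Theorem 1 and Corollary 1).
- With no hardness assumption, we show that statistical query algorithms of the corresponding tolerance need $p^{\Delta/2-o(1)}$ queries (Theorem 2).

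### B. Related Work

The relevant literature falls into three groups: learning algorithms, lower bounds, and the sources of our tools.

Conditional entropy greedy learning was introduced in [6] and extended to small girth in [1]. Exhaustive search was analyzed in [7]. Bresler [3] gave a greedy algorithm for bounded degree Ising models without correlation decay. Hamilton et al. [8] generalized it, and remarked that its very large sample cost seems intrinsic to greedy methods based on mutual information. The optimization based methods [4], [5] avoid that cost by using a parametric form. For interactions of order $r$, the algorithms of [5], [8] take time $p^{\Theta(r)}$.

The closest lower bound is due to Bresler, Gamarnik and Shah [2], who proved that statistical algorithms need $\Omega(p^{\Delta/2})$ steps on general models. Their instances are noisy parities, as are those in [5], [8]. Adjacent nodes are independent in these instances, so they are degenerate for every $\epsilon>0$. We know of no earlier trade-off between time and samples for non-degenerate models. Such trade-offs for other learning problems appear in [9], [10].

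Several of our ideas come from elsewhere. Hiding a dependence behind a variable that seldom repeats is the idea behind lower bounds for conditional independence testing [11], [12]. Computations were embedded in bounded degree fields in [13]. Lemma 2 is a worst-case counterpart of the tightness of correlation rounding [14]. Lemma 6 follows the two-witness argument of [15], and random rounding of query answers is used in [16]. The upper bound on the bias of empirical entropy and its bounded differences are from [17] and [18].

Section II fixes the setting. Section III builds the hard models and Section IV states their properties. The main theorems are in Section V, and Section VI compares them with known algorithms. Proofs are in the appendix.

## II. Brief Review: Graphical Models and Planted XOR

Let $X\in\mathcal X^p$ be Markov with respect to a graph $G=(V,E)$, and let $\mathcal N_i$ be the neighborhood of node $i$. Logarithms are natural, $[n]=\{1,\dots,n\}$, and hats denote empirical quantities. We use the condition of [1].

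**(A1) Non-degeneracy:** For every edge $(i,j)$ and every $A\subseteq V\setminus\{i,j\}$,
$$I(X_i;X_j|X_A)=H(X_i|X_A)-H(X_i|X_A,X_j)>\epsilon .$$

**Graphical Model Selection:** Let $\mathcal C(p,\mathcal X,\Delta,\epsilon)$ be the class of models with maximum degree at most $\Delta$ that satisfy (A1). An algorithm *learns* this class if, given these four parameters and $n$ i.i.d. samples from any member, it outputs $G$ with probability at least $2/3$.

A *statistical query* algorithm [19], [20] with tolerance $\tau$ receives no samples. It adaptively submits functions $\phi:\mathcal X^p\to[-1,1]$ and receives numbers within $\tau$ of $\mathbb E\phi(X)$. It must succeed with probability at least $2/3$ against every such oracle.

**Planted XOR:** The input to planted $r$-XOR [21], [22] is a list $x_1,\dots,x_q\in\mathbb F_2^\ell$. In the null case the vectors are independent and uniform. In the planted case a uniformly random set of $r$ indices is chosen, and the list is uniform subject to those $r$ vectors summing to zero. The *advantage* of a test is the difference between its probabilities of answering "planted" in the two cases.

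**Hypothesis $\mathrm H(r,\beta)$:** For $\ell=\lceil e^{\sqrt{\log q}}\rceil$, no randomized test with run-time $O(q^\beta)$ has advantage bounded away from zero for all large $q$.

Meet-in-the-middle search takes time about $q^{\lceil r/2\rceil}$. We know of no algorithm that refutes the hypothesis for any $\beta<r/2$. Only Corollary 1 assumes it.

| | Samples | Run-time |
|---|---|---|
| Search (cf. [7]) | $\lvert\mathcal X\rvert^{O(\Delta)}\epsilon^{-4}\log p$ | $O(p^{\Delta+2})$ entropy evaluations |
| Greedy [1] | $\lvert\mathcal X\rvert^{O(\log\lvert\mathcal X\rvert/\epsilon)}\log p$ | $O(p^2\log\lvert\mathcal X\rvert/\epsilon)$ entropy evaluations |
| Impossible under $\mathrm H(\Delta,\beta)$ | $\lvert\mathcal X\rvert^{c\log\lvert\mathcal X\rvert/(\Delta^2\epsilon)}\,\mathrm{polylog}\,p$ | $e^{\mathrm{poly}(1/\epsilon)}p^{\beta'}$, $1\le\beta'<\beta$ |

TABLE I: Learning under (A1). The last row is Corollary 1.

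## III. The Hard Models

**Main idea:** We hide a partition of some nodes into cliques, each of which obeys a parity constraint. To satisfy (A1) on the hidden edges we add two kinds of dependence.

The first survives any small conditioning set. It is present between all candidate pairs, adjacent or not, so it says nothing about the partition. The second appears once the conditioning set is large enough to identify a global random index $\Theta$. It does single out the true edges, but a learner cannot observe it until some value of $\Theta$ repeats.

The construction has integer parameters $r\ge3$, $b\ge1$, $m$ and $q$. They control the degree, the alphabet, $\epsilon$ and $p$ respectively. Put
$$k=m^2,\qquad w=4br(r+1),\qquad M=2^{wk/2-2},\qquad N=rq,$$
$$\Delta=r,\qquad |\mathcal X|=2^{2w},\qquad \epsilon=\frac b{100k},\qquad p=N+M(2N-M-1).\tag{1}$$
The parameters are *admissible* if $M\le N\le\exp(2^{m/2})$ and $m$ exceeds a constant depending only on $r$. Failure probabilities written $o(1)$ tend to zero as $m\to\infty$ with $r$ fixed, uniformly over admissible $b$ and $q$. Since $\log_2M\ge wk/3$ and $b\ge 3w/(16r^2)$,
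$$M^{1/3}\ \ge\ |\mathcal X|^{\log|\mathcal X|/(20000\,\Delta^2\epsilon)}.\tag{2}$$

The elements of $[N]$ are called *units*, and unit $u$ has *color* $u\bmod r\in\mathbb Z_r$. A *matching* $\pi$ partitions the units into $q$ *teams*, each containing one unit of every color. The learner will have to find $\pi$.

### A. Decoy Variables

Let $L=2^{m-2}$. For every unit $u$, choose independent uniformly random maps $f_u:[L]\to\{0,1\}$ and $h_u:[L]\to[2k]$, and keep them fixed.

Draw a uniform $R\in[L]$ and fair bits $g_0,\dots,g_{2k}$, all independent. Independently for each $u$, let $C_u=g_0$ with probability $1/(2m)$, and let $C_u=*$ otherwise. Give unit $u$ the triple
$$\big(C_u,\ f_u(R),\ g_{h_u(R)}\big).$$
Repeat this experiment $b$ times independently. The *decoy* $W_u$ is the list of the $b$ triples of $u$. It takes at most $12^b$ values, and we store it in $8b$ bits. The law of $W=(W_u)_u$ does not depend on $\pi$.

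### B. The Table

Divide $\mathbb F_2^w$ into $r+\binom r2$ slots of $8b$ bits, one for each color and one for each pair of colors. A random *row* consists of:

1. a decoy vector $W$;
2. an independent uniform *key* $K_{uv}=K_{vu}\in\mathbb F_2^{8b}$ for each pair of teammates;
3. *shares* $a_u\in\mathbb F_2^w$, uniform subject to one condition per team. The sum of the team's shares holds each member's decoy in the slot of its color, and each pair's key in the slot of their two colors.

Thus all the shares of a team determine its decoys and keys. Any proper subset of them is uniform and independent of $(W,K)$.

The *table* $\mathcal T$ consists of $M$ independent rows, indexed by $\theta\in[M]$. The *label* of unit $u$ in row $\theta$ is
$$Y_u(\theta)=\big(\operatorname{sgn}(\theta-u),\,a_u(\theta)\big).$$

### C. The Graph and the Distribution

Each unit $u$ owns one node called its *port*. For every pair of distinct units with $\min(u,v)\le M$ there are two *relay* nodes joined by an edge: $(u,v)$, owned by $u$, and $(v,u)$, owned by $v$. The nodes owned by a unit are joined in a fixed path that starts at its port. All these edges are *public*, meaning that they do not depend on $\pi$.

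The *hidden* edges join the ports of teammates. The resulting graph $G_\pi$ has $p$ nodes. Ports have degree $r$, and relays have degree at most 3.

For a fixed table, a sample from the distribution $P_{\pi,\mathcal T}$ is generated as follows.

- Draw $\Theta$ uniformly from $[M]$. Every node owned by $u$ stores $Y_u(\Theta)$.
- For each public edge, draw $b$ fresh fair bits and store them at both ends.
- Port $u$ stores $W_u(\Theta)$.
- For each pair of teammates $u,v$, draw fresh *pads* $S_{uv},S_{vu}\in\mathbb F_2^{8b}$, uniform subject to $S_{uv}+S_{vu}=K_{uv}(\Theta)$. Port $u$ stores $S_{uv}$ in a field indexed by the color of $v$, and port $v$ stores $S_{vu}$ likewise.

A node stores at most $w+2+b+8br\le2w$ bits, and its remaining bits are zero.

For a port $u$ of color $s$, let $\iota_u\in\mathbb F_2^w$ hold its decoy in slot $s$, its pad for each color $s'\neq s$ in slot $\{s,s'\}$, and zeros elsewhere. Then in every sample
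$$\sum_{u\in\text{team}}(a_u+\iota_u)=0\quad\text{for every team}.\tag{3}$$

## IV. Markov Property and Non-degeneracy

In this section we show that $P_{\pi,\mathcal T}$ belongs to $\mathcal C(p,\mathcal X,\Delta,\epsilon)$ for most tables. The parameters are admissible throughout.

**Lemma 1** *For every table, $P_{\pi,\mathcal T}$ is Markov with respect to $G_\pi$.*

The next lemma supplies dependence under small conditioning sets. By the chain rule, its order $b/k$ is the largest possible.

**Lemma 2** *With probability $1-o(1)$ over the maps $f,h$, for all distinct units $i,j$ and all $U\subseteq[N]\setminus\{i,j\}$ with $|U|\le k$,*
$$I(W_i;W_j|W_U)\ge\frac b{24k}.\tag{4}$$

The table contains only finitely many draws of $W$. After conditioning, too few rows may remain for (4) to survive. But when few rows remain the key becomes predictable, and this makes the two pads dependent. The following lemma shows that the gain covers the loss for every number of rows.

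**Lemma 3** *Let $(\xi,\xi')$ be a pair of finitely valued random variables, where $\xi$ takes at most $d$ values. Let $K$ be uniform on $J\ge8d+1$ values. For empirical quantities computed from any number $t\ge1$ of i.i.d. copies,*
$$\mathbb E\big[\widehat I(\xi;\xi')+\log J-\widehat H(K)\big]\ge I(\xi;\xi').$$

**Lemma 4** *Fix $\pi$, and fix maps $f,h$ satisfying (4). With probability $1-o(1)$ over the table, $P_{\pi,\mathcal T}$ satisfies (A1) on $G_\pi$.*

## V. Main Result

We first state two lemmas used by both theorems. Let $D_\pi$ be the uniform law on the arrays $z\in(\mathbb F_2^w)^N$ that sum to zero on each team of $\pi$. Algorithm 1 turns such an array into a sample without knowing $\pi$.

**Algorithm 1** $Simulate(z)$

1. Independently draw $\Theta$, a decoy vector $W$, the bits of the public edges, and $r-1$ uniform pads for each port.
2. Set $a_u=z_u+\iota_u$ for every unit $u$.
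3. Store these values as in Section III-C, using the labels $(\operatorname{sgn}(\Theta-u),a_u)$.

**Lemma 5** *Fix $\pi,f,h$. Apply Algorithm 1 to $n$ independent draws from $D_\pi$. The result is within total variation distance $\binom n2/M$ of drawing one random table $\mathcal T$ and then $n$ i.i.d. samples from $P_{\pi,\mathcal T}$.*

The law $D_\pi$ contains $q$ hidden relations, whereas planted XOR supplies only one. We therefore create $\pi$ ourselves, and use the planted relation to create a second, equally plausible matching.

**Definition 1** *Take a matching $\pi$ and a list of $r$ distinct teams indexed by $j\in\mathbb Z_r$. The switched matching $\pi'$ replaces these by $r$ new teams, where new team $t\in\mathbb Z_r$ takes the unit of color $t-j$ from old team $j$. Let $D_{\pi,\pi'}$ be the uniform law on arrays that sum to zero on every team of both matchings.*

**Lemma 6** *If $\pi$ and the list are uniformly random, then $(\pi,\pi')$ and $(\pi',\pi)$ have the same law. Hence a procedure that depends on the pair only through the law $D_{\pi,\pi'}$ outputs $G_\pi$ with probability at most $1/2$.*

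Algorithm 2 is the reduction. In it, $\mathcal A$ is a learner that uses $n$ samples and time $T$, and $n'=36rn$.

**Algorithm 2** $Test(x_1,\dots,x_q)$

1. Read the first $(r-1)wn'$ bits of each $x_l$ as blocks $x_l^1,\dots,x_l^{r-1}\in(\mathbb F_2^w)^{n'}$. Let $x_l^0$ be their sum.
2. Draw independent uniform shifts $j_1,\dots,j_q\in\mathbb Z_r$.
3. Independently for each color $s$, list its units in uniformly random order $u(s,1),\dots,u(s,q)$. Let $\pi$ have the teams $\{u(s,l):s\in\mathbb Z_r\}$, $l\in[q]$.
4. Give unit $u(s,l)$ the block $x_l^{s+j_l}$. This defines $n'$ arrays in $(\mathbb F_2^w)^N$.
5. Draw $f,h$ and apply $Simulate$ to each array.
6. Run $\mathcal A$ for at most $T$ steps on each of $36r$ disjoint batches of $n$ samples.
7. Answer "null" if more than half the runs output $G_\pi$. Otherwise answer "planted".

**Theorem 1** *Let the parameters be admissible. Suppose $\mathcal A$ learns $\mathcal C(p,\mathcal X,\Delta,\epsilon)$ from $n\le M^{1/3}$ samples in time $T$. Then Algorithm 2 has advantage at least $e^{-r}/4$ for planted $r$-XOR with $q$ vectors of any length $\ell\ge36r^2wn$. Its run-time is $T+pwn$, up to logarithmic factors and factors depending on $r$.*

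**Corollary 1 (Sample complexity)** *Fix $\Delta\ge3$, an alphabet with $\log_2|\mathcal X|\ge8\Delta(\Delta+1)$, and constants $C>0$ and $1\le\beta'<\beta$. Assume $\mathrm H(\Delta,\beta)$, and let $c=10^{-5}$. Then no algorithm learns $\mathcal C(p,\mathcal X,\Delta,\epsilon)$, for all $p$ and all small $\epsilon$, with*
$$n\le|\mathcal X|^{c\log|\mathcal X|/(\Delta^2\epsilon)}(\log p)^C\qquad\text{and}\qquad T\le\exp(\epsilon^{-C})\,p^{\beta'} .$$

**Theorem 2 (Statistical queries)** *Let the parameters be admissible. A statistical query algorithm that learns $\mathcal C(p,\mathcal X,\Delta,\epsilon)$ with tolerance at least $M^{-1/3}$ must make more than*
$$\frac17\,M^{-1/3}\,2^{-rw/2}\binom qr^{1/2}$$
*queries in the worst case. For fixed $r,b$ and $q=\lfloor\exp(2^{m/2})/r\rfloor$, this is $p^{\Delta/2-o(1)}$ as $\epsilon\to0$.*

By (2), Theorem 2 covers tolerances as small as $|\mathcal X|^{-\log|\mathcal X|/(20000\Delta^2\epsilon)}$. The queries may depend on all $p$ variables and need not be efficiently computable.

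## VI. Performance Comparison

### A. Comparison with greedy and search based algorithms

The following upper bounds are essentially those of [1] and [7]. We state them in a form that also covers statistical queries.

**Proposition 1** *Let $\epsilon\le\log|\mathcal X|$ and $\tau_s=(\epsilon/16)^2|\mathcal X|^{-2s}$. The class $\mathcal C(p,\mathcal X,\Delta,\epsilon)$ can be learned by evaluating entropies of sets of at most $s$ nodes, in either of two ways:*

- *by greedy selection with pruning, with $s=\lfloor4\log|\mathcal X|/\epsilon\rfloor+2$ and $O(p^2s)$ evaluations;*
- *by search, with $s=\Delta+2$ and $O(p^{\Delta+2})$ evaluations.*

*It suffices to have $O(\tau_s^{-2}s\log(p|\mathcal X|))$ samples, or $|\mathcal X|^s$ queries of tolerance $\tau_s$ per evaluation.*

Fix $\Delta\ge5$, so that the greedy run-time exponent 2 is below $\Delta/2$. Then the upper and lower bounds have the same form, $\exp(\Theta(\log^2|\mathcal X|/\epsilon))$. In particular, the squared logarithm in the bound of [1] is also necessary.

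### B. When can the exponential cost be avoided?

It can be avoided under extra assumptions. If each neighborhood is known to lie in a small candidate set, as under the correlation decay assumption of [1], search within these sets is fast. Our models have long-range correlations. For Ising models with bounded interactions, [4] and [5] apply. Our models have interactions of order $\Delta$.

Strict positivity alone does not help. The proof of Lemma 1 writes $P_{\pi,\mathcal T}$ as a normalized product of indicators on cliques. Replacing their zeros by a small positive number changes the law arbitrarily little and preserves the finitely many strict inequalities in (A1).

Our bounds leave open the case of binary alphabets and the correct dependence of the exponent on $\Delta$. Also, the hard instances have $\log p\le 2^{O(\sqrt{b/\epsilon})}$. They exclude every guarantee of the form $e^{o(1/\epsilon)}\,\mathrm{polylog}\,p$. They do not show that the exponential must multiply $\log p$ when $p\to\infty$ with $\epsilon$ fixed.

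## Appendix

We use McDiarmid's inequality [23]. If changing one of $t$ independent inputs changes a function by at most $\gamma$, then the function falls at least $\lambda$ below its mean with probability at most $\exp(-2\lambda^2/(t\gamma^2))$. One consequence is needed twice.

**Fact 1** *Suppose any two of $t$ i.i.d. variables coincide with probability at most $1/(4t)$. Then, except with probability $e^{-t/32}$, at least $t/2$ of them take a value taken by no other.*

Indeed, the number of such variables has mean at least $3t/4$, and changing one variable changes it by at most 2.

### Lemma 1

*Proof:* Consider the following constraints. Each involves only a clique of $G_\pi$.

(a) Every node holds a symbol of the prescribed format. The ends of a public edge agree on its $b$ bits. Adjacent nodes with the same owner agree on their label.

(b) The sign in the label of unit 1 is not $-1$, and that of unit $M$ is not $+1$. For $u<M$, the signs at the relays $(u,u+1)$ and $(u+1,u)$ do not form the pair $(+1,-1)$.

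(c) If $u\le M$ and relay $(u,v)$ has sign 0, then its label is $Y_u(u)$ and the label of relay $(v,u)$ is $Y_v(u)$.

(d) Equation (3) holds.

Every sample satisfies these constraints. Conversely, take any configuration that does. By (a), each unit has a single label. By (b), some unit $\theta\le M$ has sign 0. By (c), every unit $v$ then has label $Y_v(\theta)$. By (d), the decoys are $W_v(\theta)$ and the pads satisfy $S_{uv}+S_{vu}=K_{uv}(\theta)$.

So the solutions are exactly the possible samples, and each $\theta$ gives the same number of them. Hence $P_{\pi,\mathcal T}$ is proportional to the product of the indicators of the constraints. A distribution that factorizes over cliques is Markov. ■

### Lemma 2

*Proof:* Conditional mutual information adds over independent experiments, so assume $b=1$. Write $F_u=(f_u(R),g_{h_u(R)})$. The vectors $(C_u)_u$ and $(F_u)_u$ are independent, so
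$$I(W_i;W_j|W_U)=I(C_i;C_j|C_U)+I(F_i;F_j|F_U).$$

Suppose $|U|\le m$. With probability at least $1/2$, every entry of $C_U$ is $*$. Given this event, $(C_i,C_j)$ has its unconditional law, whose mutual information is $(2m)^{-2}\log2$. So the first term is at least $\log2/(8k)$.

Suppose $m<|U|\le k$. Call $\rho\in[L]$ *good* if both of the following hold:

- the vector $f_U(\rho)$ differs from $f_U(\rho')$ for every $\rho'\ne\rho$;
- $h_i(\rho)=h_j(\rho)\notin\{h_u(\rho):u\in U\}$.

Since $2^{-|U|}\le1/(4L)$, Fact 1 shows that at least $L/2$ values satisfy the first condition, except with probability $e^{-L/32}$. The second holds with probability at least $1/(4k)$, independently over $\rho$ and independently of $f$. By the Chernoff bound, at least $L/(16k)$ values are good, except with further probability $e^{-L/(64k)}$.

When $R$ is good, $F_U$ identifies $R$. Given $F_U$, the bit $g_{h_i(R)}$ is then fair and appears in both $F_i$ and $F_j$. So the second term is at least $\log2/(16k)\ge1/(24k)$.

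There are at most $(N+1)^{k+2}=\exp(O(k2^{m/2}))$ triples $(i,j,U)$. Since $L=2^{m-2}$, a union bound completes the proof. ■

### Lemma 3

*Proof:* Conditional entropy is concave in the joint law, so $\mathbb E\widehat H(\xi|\xi')\le H(\xi|\xi')$. If $P$ is the law of $\xi$, then
$$H(\xi)-\mathbb E\widehat H(\xi)=\mathbb E\,\mathrm{KL}(\widehat P\|P)\le\log\big(1+\mathbb E\chi^2(\widehat P\|P)\big)\le\log(1+d/t).$$
It therefore suffices to show that $\eta:=\log J-\mathbb E\widehat H(K)$ is at least $\log(1+d/t)$. If $t\le J-d$, this follows from $\widehat H(K)\le\log t$.

Otherwise $J\le2t$. Let $B$ be binomial with parameters $(t,1/J)$, so that its mean is $\mu=t/J$ and its variance is $v=\mu(1-1/J)$. Its third central moment is $v(1-2/J)$, which gives $\mathbb E[(B-\mu)^2(B+\mu)]\le v(1+2\mu)$. For probability vectors $x,y$,
$$\mathrm{KL}(x\|y)\ge\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\ge\sum_i\frac{(x_i-y_i)^2}{2(x_i+y_i)}.$$
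Apply this to the empirical law of $K$ and the uniform law, and then use the Cauchy–Schwarz inequality:
$$\eta\ge\frac J{2t}\,\mathbb E\frac{(B-\mu)^2}{B+\mu}\ge\frac J{2t}\cdot\frac{v^2}{v(1+2\mu)}=\frac{J-1}{2(J+2t)}\ge\frac{J-1}{8t}\ge\frac dt .$$
Since $d/t\ge\log(1+d/t)$, the lemma follows. ■

### Lemma 4

*Proof:* The ends of a public edge share $b$ fair bits that are independent of all other nodes. Their conditional mutual information is thus at least $b\log2>\epsilon$.

Now let $i,j$ be teammates, with port variables $X_i,X_j$, and let $A$ contain neither port. Let $U$ be the set of units owning a node of $A$. Let $U'\subseteq U\setminus\{i,j\}$ be the set of units whose ports lie in $A$, and let $K_{U'}$ be the keys of pairs within $U'$. Put
$$Z(\theta)=\big(Y_U(\theta),\,W_{U'}(\theta),\,K_{U'}(\theta)\big),\qquad J=2^{8b}.$$

For a fixed table, $Z(\Theta)$ is a function of $X_A$. The rest of $X_A$ consists of public bits and pads other than $S_{ij},S_{ji}$. Hence the law of $X_A$ given $(\Theta,S_{ij},S_{ji})$ depends only on $Z(\Theta)$. By data processing, with all table entries evaluated at $\Theta$,
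$$I(X_i;X_j|X_A)\ge\max\big\{I(W_i;W_j|Z),\ I(S_{ij};S_{ji}|Z)\big\}.\tag{5}$$
Each pad by itself is uniform and independent of $\Theta$, so
$$I(S_{ij};S_{ji}|Z)=\log J-H(K_{ij}|Z).\tag{6}$$

*Case 1: $U$ contains the whole team of $i$ and $j$.* The shares in $Z$ determine $K_{ij}$. So (6) equals $\log J>\epsilon$.

*Case 2: $|U|\ge k$.* Take $U_0\subseteq U$ of size $k$, and disregard one unit from each team contained in $U_0$. At least $k/2$ units remain, and their shares in a random row are independent and uniform. Two rows therefore agree on $a_{U_0}$ with probability at most $2^{-wk/2}=1/(4M)$.

By Fact 1, except with probability $N^ke^{-M/32}=o(1)$, for every such $U_0$ at least half the rows are identified by $a_{U_0}$. Then $H(K_{ij}|Z)\le\frac12\log J$, and (6) is at least $\frac12\log J>\epsilon$.

*Case 3: $|U|<k$, and $U$ does not contain the team of $i$ and $j$.* Let $\Phi(\mathcal T)$ be the average of the two terms in (5). We bound its mean and then show concentration.

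Let $U''$ be the union of $U'$ and all teams contained in $U$. Then $|U''|<k$ and $i,j\notin U''$. For one random row, write $Z^\circ=(a_U,W_{U'},K_{U'})$, which is $Z$ without the signs. This variable determines $W_{U''}$. It can also be generated from $W_{U''}$, the keys within $U''$, and independent randomness, because a proper subset of a team's shares is uniform.

It follows that $K_{ij}$ is uniform given $Z^\circ$. It also follows that, if $\nu(\zeta)$ denotes the mutual information of $W_i$ and $W_j$ in a random row given $Z^\circ=\zeta$, then
$$\mathbb E\,\nu(Z^\circ)=I(W_i;W_j|W_{U''})\ge\frac b{24k}.$$

Condition on $Z^\circ(1),\dots,Z^\circ(M)$. The signs are deterministic, so this fixes the level sets of $Z(\cdot)$. On a level set where $Z^\circ=\zeta$, the triples $(W_i,W_j,K_{ij})$ are i.i.d. from their conditional law given $\zeta$. By (6), $2\Phi$ is the average of
$$\widehat I(W_i;W_j)+\log J-\widehat H(K_{ij})$$
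over the level sets, weighted by size. Lemma 3 applies to each of them, since $J\ge8\cdot12^b+1$. Therefore
$$\mathbb E\Phi\ge\frac1{2M}\sum_{\theta}\mathbb E\,\nu(Z^\circ(\theta))\ge\frac b{48k}>2\epsilon .$$

For concentration, write
$$2\Phi=\log J+H(W_i,Z)+H(W_j,Z)-H(W_i,W_j,Z)-H(K_{ij},Z).$$
Each entropy has the form $\log M-\frac1M\sum_x n_x\log n_x$, where the $n_x$ count rows. The increments of $n\log n$ on $\{0,\dots,M\}$ lie in $[0,1+\log M]$. So changing one row changes each entropy by at most $2\log M/M$, and changes $\Phi$ by at most $4\log M/M$. Since $M\ge2^k$ and $\epsilon\ge1/(100k)$, for large $m$ we get
$$\mathbb P(\Phi\le\epsilon)\le\exp\Big(-\frac{M\epsilon^2}{8\log^2M}\Big)\le\exp(-2^{k/2}).$$
The function $\Phi$ is determined by $(i,j,U,U')$. There are at most $N^2(2N+1)^k=\exp(O(k2^{m/2}))$ such tuples, and $k=m^2$. The total failure probability is thus $o(1)$. ■

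### Lemma 5

*Proof:* Use the same indices $\Theta_1,\dots,\Theta_n$ in both experiments. They are distinct except with probability $\binom n2/M$. Given distinct indices, the samples from the random table use independent rows, so it suffices to compare one sample.

In a fresh row the keys are uniform. Hence all pads are independent, uniform and independent of $W$. Given the pads and $W$, the shares are uniform subject to (3). Algorithm 1 produces exactly this law when $z\sim D_\pi$. ■

### Lemma 6

*Proof:* Color-preserving permutations of the units act transitively on pairs consisting of a matching and a list. So $(\pi,\pi')$ has the law of $(\sigma\pi_0,\sigma\pi_0')$, where $(\pi_0,\pi_0')$ is one fixed switched pair and $\sigma$ is a uniform color-preserving permutation.

Write $\langle s,j\rangle$ for the unit of color $s$ in listed team $j$ of $\pi_0$. The old teams are the sets on which $j$ is constant. The new teams are the sets on which $s+j$ is constant. Let $\kappa$ send $\langle s,j\rangle$ to $\langle s,-s-j\rangle$ and fix all other units. Then $\kappa$ preserves colors and exchanges $\pi_0$ with $\pi_0'$. Since $\sigma\kappa$ is uniform, the first claim follows.

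The law $D_{\pi,\pi'}$ is symmetric in its two matchings. The procedure therefore outputs $G_\pi$ and $G_{\pi'}$ with equal probability, and these two graphs differ. ■

### Theorem 1

*Proof:* Consider the null case. The tuples $(x_l^s)_{s\in\mathbb Z_r}$ are independent and uniform subject to summing to zero, and cyclic shifts preserve this law. Given $\pi$, the arrays of step 4 are thus i.i.d. from $D_\pi$.

By Lemma 5 we may replace the simulated samples by samples from $P_{\pi,\mathcal T}$ for a random table. This changes probabilities by at most $(36r)^2M^{-1/3}=o(1)$. By Lemmas 1, 2 and 4, that model lies in the class with probability $1-o(1)$. When it does, Hoeffding's inequality shows that more than half the runs output $G_\pi$, except with probability $e^{-2r}\le e^{-r}/8$. So for large $m$ the test answers "planted" with probability at most $e^{-r}/4$.

Consider the planted case. With probability $r!/r^r\ge e^{-r}$, the planted indices receive distinct shifts. Condition on the planted set and on such shifts, and let $l_j$ be the planted index with shift $j$. The planted relation says exactly that
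$$\sum_{j\in\mathbb Z_r}x_{l_j}^t=0\quad\text{for all }t\in\mathbb Z_r .$$
The block $x_{l_j}^t$ is given to unit $u(t-j,l_j)$. These equations are therefore the zero-sum conditions for the new teams of Definition 1.

Hence the arrays are i.i.d. from $D_{\pi,\pi'}$, and step 3 gives $(\pi,\pi')$ the law in Lemma 6. Steps 5 and 6 use only the arrays and independent randomness. By Lemma 6, their majority output is $G_\pi$ with probability at most $1/2$. So the test answers "planted" with probability at least $e^{-r}/2$, and its advantage is at least $e^{-r}/4$.

Finally, the maps $f,h$ have $O(NL)=O(p)$ entries and each sample has $O(pw)$ bits. This gives the run-time. ■

### Corollary 1

*Proof:* Suppose such a learner exists. Put $r=\Delta$, and take the largest $b$ with $2^{2w}\le|\mathcal X|$. Then $2w\ge\frac12\log_2|\mathcal X|$, and we regard our models as models over $\mathcal X$.

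Given a large $q$, put $m=\lceil2\log_2\log N\rceil$. Then $N\le\exp(2^{m/2})$, while $\log M$ and $1/\epsilon$ are both $\Theta((\log\log q)^2)$. So the parameters are admissible, and
$$p=q^{1+o(1)},\qquad \exp(\epsilon^{-C})=q^{o(1)},\qquad(\log p)^C=M^{o(1)}.$$
Applying (2) to the alphabet of size $2^{2w}$ gives $M^{1/3}\ge|\mathcal X|^{\log|\mathcal X|/(80000\Delta^2\epsilon)}$. Hence $n\le M^{4/15+o(1)}\le M^{1/3}$, and also $36r^2wn\le e^{\sqrt{\log q}}$.

Theorem 1 now gives a test with advantage at least $e^{-r}/4$ and run-time $q^{\beta'+o(1)}$ for all large $q$. This contradicts $\mathrm H(\Delta,\beta)$. ■

### Theorem 2

*Proof:* It suffices to treat tolerance $\tau=M^{-1/3}$. Fix maps $f,h$ satisfying (4), and put $\delta=\big(2^{rw}/\binom qr\big)^{1/2}$. Suppose a learner makes at most $Q\le\tau/(7\delta)$ queries. Draw $(\pi,\pi')$ as in Lemma 6, and draw independent uniform offsets $\omega_1,\omega_2,\ldots\in[0,1)$.

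For a query $\phi$, let $\psi(z)=\mathbb E\,\phi(Simulate(z))\in[-1,1]$. For a law $D$ on arrays, the *$D$-run* of the learner is the run in which its $t$-th query is answered by the point of $\tau(\mathbb Z+\omega_t)$ nearest to $\mathbb E_D\psi$. All runs use the same offsets and the same internal randomness.

*Step 1: The $D_\pi$-run outputs $G_\pi$ with probability at least $2/3-o(1)$.* Draw a table $\mathcal T$ for $\pi$. Given $\pi$, the queries of the run are independent of $\mathcal T$. The mean of a fixed query under $P_{\pi,\mathcal T}$ is an average of $M$ independent terms in $[-1,1]$, one per row. Its expectation is $\mathbb E_{D_\pi}\psi$, by Lemma 5 with $n=1$.

By Hoeffding's inequality, all these means lie within $\tau/2$ of their expectations, except with probability
$$2Q\,e^{-M\tau^2/8}\le2q^r e^{-M^{1/3}/8}=o(1).$$
Rounding adds an error of at most $\tau/2$.

Now consider the oracle for $P_{\pi,\mathcal T}$ that gives the rounded answer when it is within $\tau$ of the true mean, and gives the true mean otherwise. This oracle is valid, and it reproduces the $D_\pi$-run with probability $1-o(1)$. By Lemmas 1 and 4, the model lies in the class with probability $1-o(1)$. The claim follows.

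*Step 2: A fixed query barely detects the switch.* Fix $\pi$ and $\psi$. Under $D_\pi$, the restrictions of $z$ to the teams are independent and uniform on the group $\Gamma$ of zero-sum $r$-tuples over $\mathbb F_2^w$. Note that $|\Gamma|\le2^{rw}$.

The vector of sums over the $r$ new teams is a sum of cyclic shifts of the $r$ listed tuples. It is therefore uniform on $\Gamma$, even when all teams but one listed team are fixed. The density $\varrho$ of $D_{\pi,\pi'}$ relative to $D_\pi$ is $|\Gamma|$ times the indicator that this vector vanishes.

Consequently $\|\varrho-1\|^2=|\Gamma|-1$ in $L^2(D_\pi)$. Moreover, the functions $\varrho-1$ of two lists with different underlying sets are orthogonal, as one sees by averaging over a team that lies in only one list. Choose an ordering of each of the $\binom qr$ sets, apply Bessel's inequality, and average over the orderings. This gives
$$\mathbb E_{\pi'}\big(\mathbb E_{D_{\pi,\pi'}}\psi-\mathbb E_{D_\pi}\psi\big)^2\le|\Gamma|\Big/\binom qr\le\delta^2 .$$

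*Step 3: The two runs usually agree.* Given $\pi$, the $t$-th query of the $D_\pi$-run is independent of $(\pi',\omega_t)$. Two numbers at distance $x$ are rounded differently with probability at most $x/\tau$ over $\omega_t$. By Step 2, the laws $D_\pi$ and $D_{\pi,\pi'}$ give different answers to this query with probability at most $\delta/\tau$. So the two runs differ with probability at most $Q\delta/\tau\le1/7$.

By Lemma 6, the $D_{\pi,\pi'}$-run outputs $G_\pi$ with probability at most $1/2$. The $D_\pi$-run therefore does so with probability at most $1/2+1/7<2/3$. For large $m$ this contradicts Step 1.

For the stated choice of $q$ we have $M=q^{o(1)}$ and $p=q^{1+o(1)}$, which gives the last claim. ■

### Proposition 1

*Proof:* Suppose every probability $P(x_B)$ that we use, with $|B|\le s$, is estimated within $\tau_s$ by a number in $[0,1]$. Queries provide such estimates directly. Samples provide them by Hoeffding's inequality and a union bound.

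For $x,y\in[0,1]$ with $|x-y|\le\tau_s\le1/e$, we have $|x\log x-y\log y|\le\tau_s\log(1/\tau_s)\le\sqrt{\tau_s}$. So every entropy is estimated within $\epsilon/16$, and every conditional mutual information within $\epsilon/4$. By (A1) and the Markov property, a set $A\not\ni i$ with $|A|\le s-2$ contains $\mathcal N_i$ exactly when
$$\widehat I(X_i;X_j|X_A)\le\epsilon/2\quad\text{for all }j\notin A\cup\{i\}.\tag{7}$$

Search returns the smallest set satisfying (7), which is $\mathcal N_i$.

Greedy selection adds the node of largest estimated gain until (7) holds. Each addition lowers the true conditional entropy by more than $\epsilon/4$, so there are at most $4\log|\mathcal X|/\epsilon$ additions. Removing a neighbor from the final set raises the estimated entropy by more than $3\epsilon/4$, while removing any other node raises it by at most $\epsilon/4$. Pruning at threshold $\epsilon/2$ therefore leaves exactly $\mathcal N_i$. ■
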